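\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,url}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\diam}{diam}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{KKM}{KKM Theorem}
\newtheorem*{Helly}{Helly's Theorem}
\newtheorem*{Separation}{Separation Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Randomized defensive forecasting without smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk proved that, on any compact outcome space, Forecaster can withstand bets that depend on his forecasts in an arbitrary way. It is enough for him to randomize over finitely many forecasts that are as close together as we please and no more numerous than the outcomes. The original proof smooths the bets, using star refinements, partitions of unity and dimension theory. We give a short proof of the full theorem that leaves the bets as they are. Apart from the compactness of the space of forecasts, it uses only three classical facts about Euclidean space: the KKM theorem says where to randomize, Helly's theorem selects the forecasts, and a separating hyperplane supplies their probabilities.
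\end{abstract}

\section{Introduction}

Defensive forecasting chooses probability forecasts so that an opponent, Sceptic, cannot get rich by betting against them. When Sceptic's payoff is lower semicontinuous in the forecast, deterministic forecasts suffice. This goes back to Levin \cite{levin}; see also Kakade and Foster \cite{KF} and Vovk, Takemura and Shafer \cite{VTS}.

Discontinuous payoffs call for randomization, first used by Foster and Vohra \cite{FV} for calibration. If any amount of randomization is acceptable, the minimax theorem does the job, as shown by Hart (see \cite{FV}, Section 4), Sandroni \cite{sandroni}, and Vovk and Shafer \cite{VS}. Arguments that keep the randomization small have instead passed through a continuous problem. In finite dimension, Kakade and Foster \cite{KF} and Foster and Hart \cite{FH} find a fixed point and round it at random to nearby grid points. The general result is due to Vovk (\cite{vovk}, Theorem 2), who smooths Sceptic's move and then applies Levin's theorem.

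The purpose of this note is a simpler proof of Vovk's result, stated below as Theorem \ref{thm:randomized}. The observation behind it is that the minimax argument already works inside a single member of any open cover of the space of forecasts, so that nothing has to be smoothed. That member is found by Lemma \ref{lem:cover}. The same lemma gives Levin's result, Theorem \ref{thm:continuous}, which we include for comparison but do not use.

The ingredients are old, and only their use for this theorem is claimed as new. Lemma \ref{lem:cover} is a form of the Fan--Browder theorem \cite{fan,browder}. Combining such a principle with separation is familiar from proofs of the Gale--Nikaido--Debreu lemma on market equilibrium; see Yannelis \cite{yannelis} and Tarafdar and Mehta \cite{TM}. Mixed strategies with at most $d+1$ atoms in a $d$-dimensional convex game go back to Bohnenblust, Karlin and Shapley \cite{BKS}, and Steps 2 and 3 of our proof are a standard way of obtaining them. The accounting in Step 4 comes from \cite{VS,vovk}.

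\section{Continuous defensive forecasting}\label{sec:continuous}

Throughout, the outcome space $\Omega$ is a nonempty compact Hausdorff space, and $\PPP(\Omega)$ is the convex set of Baire probability measures on it. We give $\PPP(\Omega)$ the weak$^*$ topology, the weakest one in which $p\mapsto\int g\,\dd p$ is continuous for every continuous $g:\Omega\to\R$. By the Riesz and Alaoglu theorems, $\PPP(\Omega)$ is compact. For finite $\Omega$ it is a simplex of dimension $|\Omega|-1$. We write $e_\omega$ for the point mass at $\omega$, and $\co E$ for the set of finite convex combinations of elements of $E$.

\bigskip
\noindent\textsc{Continuous game}

\smallskip
\noindent
Sceptic starts with capital $\K_0:=1$. Round $n=1,2,\dots$ has three moves, each seen by all players.
\begin{enumerate}
\item Sceptic chooses $S_n:\Omega\times\PPP(\Omega)\to\R$ such that each $S_n(\omega,\cdot)$ is lower semicontinuous and $\int S_n(\omega,p)\,p(\dd\omega)\le0$ for each finitely supported $p$ (the integral being a finite sum).
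\item Forecaster chooses $p_n\in\PPP(\Omega)$.
\item Reality chooses $\omega_n\in\Omega$.
\end{enumerate}
The capital then becomes $\K_n:=\K_{n-1}+S_n(\omega_n,p_n)$.

\begin{theorem}[Levin]\label{thm:continuous}
In the continuous game, Forecaster can ensure that $\K_n\le\K_{n-1}$ for all $n\ge1$.
\end{theorem}

As in \cite{vovk}, the starting point is the theorem of Knaster, Kuratowski and Mazurkiewicz \cite{KKM}.

\begin{KKM}
Let $F_1,\dots,F_M$ be closed subsets of the simplex $\Delta:=\{\lambda\in[0,1]^M\mid\sum_m\lambda_m=1\}$. If every $\lambda\in\Delta$ belongs to some $F_m$ with $\lambda_m>0$, then $F_1,\dots,F_M$ have a common point.
\end{KKM}

We use it in contrapositive form.

\begin{lemma}\label{lem:cover}
Let $(A_i)_{i\in I}$ be an open cover of $\PPP(\Omega)$, and let $q_i\in\PPP(\Omega)$ for $i\in I$. Then there is $p\in\PPP(\Omega)$ such that $p\in\co\{q_i\mid p\in A_i\}$.
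\end{lemma}

\begin{proof}
By compactness we may assume $I=\{1,\dots,M\}$. Put $p_\lambda:=\sum_m\lambda_mq_m$, which is continuous in $\lambda\in\Delta$. The closed sets $F_m:=\{\lambda\in\Delta\mid p_\lambda\notin A_m\}$ have no common point, since the $A_m$ form a cover. So the hypothesis of the KKM theorem fails: for some $\lambda$, we have $p_\lambda\in A_m$ whenever $\lambda_m>0$. Take $p:=p_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:continuous}]
Forecaster needs a $p$ with $S_n(\omega,p)\le0$ for all $\omega$. If there is none, the open sets $A_\omega:=\{p\mid S_n(\omega,p)>0\}$ cover $\PPP(\Omega)$. Lemma \ref{lem:cover} with $q_\omega:=e_\omega$ gives a $p$ concentrated on finitely many points $\omega$, all with $S_n(\omega,p)>0$. This contradicts $\int S_n(\omega,p)\,p(\dd\omega)\le0$.
\end{proof}

\section{Randomized defensive forecasting}\label{sec:randomized}

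In the second game, Sceptic's payoff may depend on the forecast in any way. Forecaster names a distribution over forecasts, and a fourth player, Random Number Generator, draws from it. Forecaster may bet against the draw. For a finitely supported probability measure $P$ on $\PPP(\Omega)$, let $\D(P)$ denote its support.

\bigskip
\noindent\textsc{Randomized game}

\smallskip
\noindent
Sceptic and Forecaster start with capitals $\K_0:=1$ and $\F_0:=1$. Round $n=1,2,\dots$ has five moves, each seen by all players.
\begin{enumerate}
\item Sceptic chooses $S_n:\Omega\times\PPP(\Omega)\to\R$ such that, for each $p\in\PPP(\Omega)$, the function $S_n(\cdot,p)$ is continuous and $\int S_n(\omega,p)\,p(\dd\omega)\le0$.
\item Forecaster chooses a finitely supported probability measure $P_n$ on $\PPP(\Omega)$.
\item Reality chooses $\omega_n\in\Omega$.
\item Forecaster chooses $f_n:\PPP(\Omega)\to\R$ with $\int f_n\,\dd P_n\le0$.
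\item Random Number Generator chooses $p_n\in\D(P_n)$.
\end{enumerate}
The capitals then become
\[
  \K_n:=\K_{n-1}+S_n(\omega_n,p_n),
  \qquad
  \F_n:=\F_{n-1}+f_n(p_n).
\]
Neither Sceptic nor Forecaster may make a move that would allow his own capital to become negative. Forecaster \emph{wins} if $\K_n$ is bounded or $\F_n\to\infty$.

\begin{theorem}[Vovk]\label{thm:randomized}
Let $\epsilon>0$, and let $\AAA_1,\AAA_2,\dots$ be open covers of $\PPP(\Omega)$. In the randomized game, Forecaster can ensure that, for all $n$,
\begin{itemize}
\item $\K_n\le(1+\epsilon)\F_n$;
\item $\D(P_n)\subseteq A$ for some $A\in\AAA_n$;
\item $|\D(P_n)|\le|\Omega|$.
\end{itemize}
\end{theorem}

(The statement in \cite{vovk} speaks of covers of $\Omega$. This is a misprint: the second item and the proof given there both concern covers of $\PPP(\Omega)$.) Covering $\PPP(\Omega)$ by open balls of radius $\epsilon_n/2$ gives the metric version.

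\begin{corollary}\label{cor:metric}
Suppose that the topology of $\PPP(\Omega)$ is given by a metric, as is possible for metrizable $\Omega$, and let $\epsilon_1,\epsilon_2,\ldots>0$. Then the second item of Theorem \ref{thm:randomized} can be replaced by $\diam\D(P_n)\le\epsilon_n$.
\end{corollary}

We need two elementary facts about convex sets (\cite{rockafellar}, Theorems 21.6 and 11.3).

\begin{Helly}
If a finite family of convex sets in $\R^d$ has empty intersection, then so does a subfamily of at most $d+1$ sets.
\end{Helly}

\begin{Separation}
If $X,Y\subseteq\R^k$ are nonempty, convex and disjoint, there is $w\in\R^k\setminus\{0\}$ such that $w\cdot x\le w\cdot y$ for all $x\in X$ and $y\in Y$.
\end{Separation}

\begin{proof}[Proof of Theorem \ref{thm:randomized}]
In round $n$, put $\delta:=\epsilon2^{-n}$ and
\[
  s(q,p):=\int S_n(\omega,p)\,q(\dd\omega),
  \qquad
  H_p:=\{q\in\PPP(\Omega)\mid s(q,p)\ge\delta\}.
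\]
Thus $H_p$ consists of the distributions of the outcome under which Sceptic expects to gain at least $\delta$ against the forecast $p$. It is closed and convex, and $p\notin H_p$ because $s(p,p)\le0$.

\emph{Step 1: where to randomize.}
For some $A\in\AAA_n$, no point of $\PPP(\Omega)$ belongs to all the sets $H_p$, $p\in A$. Otherwise we could choose such a point $q_A$ for every $A\in\AAA_n$, and Lemma \ref{lem:cover} would give a $p$ with
\[
  p\in\co\{q_A\mid p\in A\}\subseteq H_p.
\]

\emph{Step 2: the forecasts.}
By compactness, $H_{r_1}\cap\dots\cap H_{r_k}=\emptyset$ for some distinct $r_1,\dots,r_k\in A$. We can take $k\le|\Omega|$. This is automatic for infinite $\Omega$, and for finite $\Omega$ it is Helly's theorem with $d=|\Omega|-1$.

\emph{Step 3: their probabilities.}
By Step 2, the convex sets
\[
  X:=\bigl\{(s(q,r_1),\dots,s(q,r_k))\bigm| q\in\PPP(\Omega)\bigr\},
  \qquad
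  Y:=[\delta,\infty)^k
\]
are disjoint. Take $w$ from the separation theorem. Since $w\cdot y$ is bounded below on $Y$, all $w_j\ge0$, and we may rescale so that $\sum_jw_j=1$. The choices $q=e_\omega$ and $y=(\delta,\dots,\delta)$ give
\begin{equation}\label{eq:hedge}
  \sum_{j=1}^k w_jS_n(\omega,r_j)\le\delta
  \qquad\text{for all }\omega\in\Omega.
\end{equation}
Let $P_n$ give probability $w_j$ to $r_j$. The second and third items of the theorem then hold.

\emph{Step 4: the capital.}
Let $f_n(p):=(S_n(\omega_n,p)-\epsilon2^{-n})/(1+\epsilon)$. Then $\int f_n\,\dd P_n\le0$ by \eqref{eq:hedge}. Summing over the rounds, whatever the other players do,
\[
  (1+\epsilon)\F_n
  =1+\epsilon+\sum_{i=1}^n\bigl(S_i(\omega_i,p_i)-\epsilon2^{-i}\bigr)
  =\K_n+\epsilon2^{-n}.
\]
This proves the first item and, as $\K_n\ge0$, also that $\F_n\ge0$.
\end{proof}

The proof of the main theorem is now complete. The rest of this section recovers the supplementary statements of \cite{vovk}.

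\begin{corollary}
Forecaster can always win the randomized game.
\end{corollary}

\begin{proof}
We use the usual mixture of stopped strategies (cf.\ \cite{SV}, Lemma 3.1). Let $P_n$, $f_n$ and $\F_n$ refer to the strategy above. For $j\ge1$, let $\tau_j\le\infty$ be the first $n$ with $\F_n\ge2^j$. Forecaster keeps $P_n$ but multiplies $f_n$ by $\sum_{j:\tau_j\ge n}2^{-j}$, a number known before round $n$. His capital becomes $\sum_j2^{-j}\F_{\min(n,\tau_j)}\ge0$. If $\K_n$ is unbounded, then so is $\F_n$, and every $\tau_j$ is finite. The $j$th term is at least $1$ from round $\tau_j$ on, so the sum tends to infinity.
\end{proof}

The extension to strongly upper semicontinuous moves is obtained in \cite{vovk} by a further approximation of Sceptic's moves. Here it needs no change in the strategy.

\begin{corollary}
Theorem \ref{thm:randomized} remains true if each $S_n(\cdot,p)$ is only required to be the pointwise limit of a nonincreasing sequence of continuous functions.
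\end{corollary}

\begin{proof}
Let $g_j\downarrow S_n(\cdot,p)$ with $g_j$ continuous. The limit is Baire measurable and lies between $-\K_{n-1}$ and $g_1$, so $s(q,p)$ is finite and affine in $q$. By monotone convergence, $H_p=\bigcap_j\{q\mid\int g_j\,\dd q\ge\delta\}$, which is closed. The proof of Theorem \ref{thm:randomized} used continuity for nothing else.
\end{proof}

\begin{remark}
It is mentioned in \cite{vovk} that $f_n$ can be taken linear when $\Omega$ is finite. To get this as well, fix a dense set $G\subseteq\PPP(\Omega)$ in which any $|\Omega|$ or fewer distinct points are linearly independent in $\R^\Omega$. (Choose a point from each set of a countable base in turn, avoiding the spans of fewer than $|\Omega|$ earlier points.) If $r_1,\dots,r_k\in G$, the values of $f_n$ on $\D(P_n)$ extend to a linear function. So it suffices to prove Step 1 with $A\cap G$ in place of $A$.

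If that version failed, Lemma \ref{lem:cover} would give a $p$ that is a convex combination of finitely many points $q_A\in\bigcap_{r\in A\cap G}H_r$ with $p\in A$. Every $r\in G$ near $p$ lies in all these sets $A$, so $s(p,r)\ge\delta$. Put $K:=\K_{n-1}$ and take $\eta>0$ with $\eta K<\delta$. For $r$ near $p$ we have $p\le(1+\eta)r$ coordinatewise. Since $S_n+K\ge0$,
\[
  s(p,r)+K\le(1+\eta)\bigl(s(r,r)+K\bigr)\le(1+\eta)K<\delta+K,
\]
a contradiction.
\end{remark}

\section{Discussion}

Our proof of Theorem \ref{thm:randomized} shares three things with that of \cite{vovk}: the compactness of $\PPP(\Omega)$, one use of the KKM theorem, and Step 4. The complements of the sets $H_p$ also appear there. The original proof goes on to construct a star refinement of $\AAA_n$, a locally finite refinement of that, a shrinking of order $|\Omega|-1$ (by Dowker's theorem and the covering dimension of the simplex), a partition of unity, and a smoothed move. It then estimates the smoothing error and invokes Theorem \ref{thm:continuous}. All of this is replaced by Steps 1--3, whose only additional tools are Helly's theorem and separation in $\R^k$. Unlike the rounding arguments of \cite{KF,FH}, the proof needs no grid, no metric and no estimate of a rounding error, and this is why it works for every compact $\Omega$.

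Some principle of the strength of the KKM theorem has to remain, because Corollary \ref{cor:metric} quickly implies Brouwer's theorem. Indeed, let $\Omega$ be finite and let $g$ be a continuous map of the simplex $\PPP(\Omega)$ into itself. The move
\[
  S_1(\omega,p):=\tfrac12\,(g(p)-p)\cdot(e_\omega-p)\ge-1
\]
is legal; it is a payoff of the kind used in \cite{FH}. Averaging $\K_1\le(1+\epsilon)\F_1$ over $P_1$ gives $\int S_1(\omega,p)\,P_1(\dd p)\le\epsilon$ for every $\omega$. As $\epsilon$ and $\epsilon_1$ tend to $0$, a subsequence of the supports converges to a point $p$ with $S_1(\omega,p)\le0$ for all $\omega$. Averaging over $\omega$ with respect to $g(p)$ yields $\|g(p)-p\|^2\le0$, so $g(p)=p$.

\end{document}
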